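# A sharp critical temperature for computing exponentially weighted aggregates with non-convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the temperature at which the exponentially weighted aggregate (EWA) with the SCAD or FIRM (MCP) penalty stops being computable in polynomial time. The setting is least squares with an $n\times p$ design that has a small restricted isometry constant, a nearly minimal spectral norm and a large enough ratio $p/n$. The penalty is separable, has slope $\lambda$ at the origin and concavity $\kappa<1$, and is given a linear tail so that the EWA exists. The critical temperature is $\beta_c=(1-\kappa)\lambda^2n/(2\kappa p)$. Below any fixed fraction of $\beta_c$, the proximal Langevin algorithm of Luu, Fadili and Chesneau, started at a point of moderate objective value, samples the Gibbs distribution and computes the EWA, up to an exponentially small error floor. Its iteration count is polynomial in $p$, $\lambda^2/\beta$ and the inverse accuracy. For random designs this covers $s$-sparse signals with $n\gtrsim s\log(p/n)$ and no minimal signal strength. At any fixed multiple of $\beta_c$ larger than one, both tasks are NP-hard under randomized reductions, in the worst case over the same class of inputs. At those temperatures, every nearly tight frame in the class, with a large enough isometry order, also has an exponentially small bottleneck for some one-sparse signal. The problem thus becomes intractable when the temperature is raised.

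**Keywords** Langevin diffusion · Exponentially weighted aggregation · Non-convex penalties · Restricted isometry · Computational phase transition

## 1 Introduction

### 1.1 Problem statement

Let $y=X\theta_0+\zeta$, where the design $X\in\mathbb R^{n\times p}$ has many more columns than rows, $\theta_0$ is sparse and $\zeta$ is noise. For a scalar penalty $w$ and a temperature $\beta>0$, set

$$V(\theta)=\tfrac12\|y-X\theta\|^2+\sum_{j=1}^pw(\theta_j),\qquad \mu(d\theta)\propto e^{-V(\theta)/\beta}d\theta,\qquad \widehat\theta^{\rm EWA}=\int\theta\,\mu(d\theta).\tag{1}$$

The penalties we have in mind are SCAD (Fan and Li, 2001) and FIRM, also known as MCP (Gao and Bruce, 1997; Zhang, 2010). With either one, $\mu$ is neither smooth nor log-concave. We ask for which temperatures $\widehat\theta^{\rm EWA}$ can be computed in polynomial time.

### 1.2 The Langevin algorithm

Dalalyan and Tsybakov (2012) computed aggregates by Langevin Monte-Carlo. Luu et al (2021) extended this approach to non-smooth, non-convex penalties through the Moreau envelope. For (1), after rescaling the parameters, their Semi-FBLMC scheme is

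$$L_{i+1}=L_i-\delta X^\top(XL_i-y)-\frac\delta\gamma\big(L_i-\mathrm{prox}_{\gamma w}(L_i)\big)+\sqrt{2\beta\delta}\,Z_i,\qquad L_0=l_0.\tag{2}$$

The proximal mapping acts coordinatewise, and the $Z_i$ are independent standard Gaussian vectors. These authors proved consistency of the discretization on bounded time intervals. They left open the problem of non-asymptotic convergence bounds without log-concavity.

### 1.3 Contributions and relation to prior work

Let $\lambda$ be the slope of $w$ at $0^+$ and $\kappa<1$ its concavity. Define

$$\beta_c=\frac{1-\kappa}{2\kappa}\cdot\frac{\lambda^2n}{p}.\tag{3}$$

Our assumptions, listed in Section 2, are restricted isometry, a nearly minimal spectral norm, a large ratio $p/n$, and a starting point of moderate objective value. We prove the following.

- If $\beta\le\vartheta\beta_c$ for a fixed $\vartheta<1$, scheme (2) samples $\mu$ and computes the EWA in polynomially many iterations, up to an exponentially small error (Theorem 1).
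- If $\beta=\vartheta\beta_c$ for a fixed $\vartheta>1$ and $w$ is SCAD or FIRM, every nearly tight frame with a large enough isometry order has a bottleneck for some one-sparse signal (Theorem 2).
- For these temperatures and penalties, no polynomial-time algorithm samples $\mu$ or approximates the EWA on all admissible inputs, unless NP = RP (Theorem 3).

The value (3) has a simple heuristic explanation. The inactive coordinates behave like Laplace variables of variance $2\beta^2/\lambda^2$. Together they add noise of covariance about $(2\beta^2p/(\lambda^2n))\mathbf I$ to the fit. Once they are integrated out, the curvature of the loss seen by the active coordinates falls from $1$ to

$$\alpha=\Big(1+\frac{2\beta p}{\lambda^2n}\Big)^{-1}.\tag{4}$$

This exceeds $\kappa$ exactly when $\beta<\beta_c$.

Polynomial bounds for Moreau–Yosida schemes are available for convex penalties (Durmus et al, 2018; Xin and Zhang, 2026). Analyses of non-smooth, non-convex potentials assume convexity at infinity or a similar dissipativity (Renaud et al, 2025; Johnston et al, 2025; Luu and Wang, 2026). The resulting contraction rates can be exponentially small in the inverse temperature and in the size of the non-convex region. Other results take a functional inequality as a hypothesis (Liu and Tong, 2026). Theorem 1 uses neither kind of assumption.

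For other sparsity priors, polynomial-time posterior sampling is known under signal strength conditions (Yang et al, 2016), with $n$ proportional to $p$ (Montanari and Wu, 2024), and with $n\gtrsim s^3\,\mathrm{polylog}(p)$ (Kumar et al, 2025). Minimizing $V$ is NP-hard for arbitrary designs (Chen et al, 2017), whereas good stationary points can be computed under restricted strong convexity (Wang et al, 2014; Loh and Wainwright, 2015). The hardness in Theorem 3 occurs under restricted isometry and disappears when the same input is cooled. Talwar (2019) separated sampling from optimization with purpose-built functions, and Bandeira et al (2023) exhibited entropic barriers for MCMC. Sharp computational thresholds are known for spin systems (Weitz, 2006; Sly, 2010; Galanis et al, 2024). We know of no earlier one for the EWA.

Our curvature estimate applies one-dimensional inequalities inside Bochner's formula, an idea due to Helffer (see Ledoux, 2001). Its weights are in the spirit of Arnaudon et al (2018). We combine it with the Harnack inequality of Wang (1997).

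The results concern separable penalties and do not cover total variation. The exponent in Theorem 1 is not optimized. We make no claim at $\beta=\beta_c$ or when $\beta/\beta_c\to\infty$.

### 1.4 Paper organization

Section 2 gives the assumptions. Sections 3 and 4 treat temperatures below and above $\beta_c$. Section 5 applies the results to random designs. All proofs are in Section 6.

## 2 Notations and Preliminaries

**Vectors and measures** We write $\|\cdot\|$ for the Euclidean and spectral norms, $X_j$ for the $j$-th column of $X$, and $I(\cdot)$ for an indicator. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The total variation distance is $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

**Penalties** Let $\lambda>0$, $\kappa\in\,]0,1[$ and $R\ge\lambda$. We assume:

- **(W.1)** $w$ is even, $\lambda$-Lipschitz and non-decreasing on $[0,+\infty[$, with $w(0)=0$ and $w'(0^+)=\lambda$.
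- **(W.2)** $t\mapsto w(t)+\kappa t^2/2$ is convex.
- **(W.3)** $w(t)\ge\lambda(|t|-R)$ for all $t$.

**Example 1** Let $a>a_0+1$ and $R\ge a\lambda$, and define

$$w(t)=\lambda\int_0^{|t|}\min\Big\{1,\frac{(a-u/\lambda)_+}{a-a_0}\Big\}du+\lambda(|t|-R)_+.\tag{5}$$

This is FIRM for $a_0=0$ and SCAD for $a_0=1$, and these names refer to (5) from now on. It satisfies (W.1)–(W.3) with $\kappa=1/(a-a_0)$. The last term vanishes on $[-R,R]$. Some such term is needed, because $e^{-V/\beta}$ is not integrable when $w$ is bounded and $p>n$.

**Design and starting point** For an integer $k\ge1$ and a small constant $c>0$, we assume:

- **(H.1)** $(1-c)\|v\|^2\le\|Xv\|^2\le(1+c)\|v\|^2$ for all $v$ with at most $k$ non-zero entries, and $k\le n$.
- **(H.2)** $\|X\|^2\le(1+c)p/n$.
- **(H.3)** $n^2\le ckp$ and $\log(eR/\lambda)\le cp/n$.
- **(H.4)** $V(l_0)\le ck\lambda^2$.

We put $\omega=p/n$ and $K=k\lambda^2/\beta$. The substitution $(\theta,y,R,\beta)\to(\theta/\lambda,y/\lambda,R/\lambda,\beta/\lambda^2)$ reduces everything to $\lambda=1$ and leaves $\gamma$ and $\delta$ unchanged. **We take $\lambda=1$ in the rest of this section, in the lemmas, in the proposition and in the proofs.**

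**Moreau envelope** For $\gamma<1/\kappa$, let $w_\gamma(t)=\min_u\{(t-u)^2/(2\gamma)+w(u)\}$ and $\kappa_\gamma=\kappa/(1-\gamma\kappa)$. By standard properties of weakly convex functions, $w_\gamma'=(\mathrm{Id}-\mathrm{prox}_{\gamma w})/\gamma$ is Lipschitz, and

$$w-\tfrac\gamma2\le w_\gamma\le w,\qquad|w_\gamma'|\le1,\qquad-\kappa_\gamma\le w_\gamma''\le\tfrac1\gamma,\qquad w_\gamma(t)=\tfrac{t^2}{2\gamma}\ \text{ for }|t|\le\gamma.\tag{6}$$

Define $V_\gamma$ and $\mu_\gamma$ by putting $w_\gamma$ in place of $w$ in (1). Then

$$e^{-p\gamma/(2\beta)}\le d\mu_\gamma/d\mu\le e^{p\gamma/(2\beta)}.\tag{7}$$

**The diffusion** Scheme (2) is the Euler discretization of

$$dL(t)=-\nabla V_\gamma(L(t))\,dt+\sqrt{2\beta}\,dW(t).\tag{8}$$

Its generator $\mathcal L=\beta\Delta-\nabla V_\gamma\cdot\nabla$ is self-adjoint in $L^2(\mu_\gamma)$ and has $C_c^\infty$ as a core (Wielens, 1985). Let $P_t$ be its semigroup. When $\kappa_\gamma\le1$ we have $\nabla^2V_\gamma\succeq-\mathbf I$, and hence

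$$\|\nabla P_1f\|^2\le\tfrac2\beta\|f\|_\infty^2,\qquad\|\nabla P_1f\|\le e\,P_1\|\nabla f\|,\qquad(P_1f(\theta))^2\le e^{2\|\theta-\theta'\|^2/\beta}P_1(f^2)(\theta').\tag{9}$$

Here $f$ is bounded, and also Lipschitz in the second inequality. These are the reverse Poincaré, gradient and Harnack inequalities (Wang, 1997; Bakry et al, 2014, Chapters 3–5). They pass from smooth potentials to $V_\gamma$ by mollification, which preserves the Hessian bound and approximates the drift uniformly.

## 3 Below the critical temperature

We first describe a typical point of $\mu$. This lemma holds on both sides of $\beta_c$.

**Lemma 1** *Fix $\kappa$ and $\vartheta>0$. There is $C_0$ such that every $\eta\in\,]0,1/10]$ admits $c_\eta>0$ with the following property. Assume (W.1)–(W.3), $\beta\le\vartheta\beta_c$, and (H.1)–(H.4) with $c$ small enough in terms of $(\kappa,\vartheta,\eta)$. Let $G_\eta$ be the set of $\theta$ such that*

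*(i) $S(\theta)=\{j:|\theta_j|>\eta\text{ or }|\langle X_j,X\theta-y\rangle|>\eta\}$ has at most $k$ elements;*

*(ii) $\|X\,\mathrm{diag}\big(|\theta_j|I(|\theta_j|\le\eta)\big)X^\top\|\le\beta\omega+C_0\eta$;*

*(iii) $\|\theta-l_0\|\le4\eta\sqrt k$.*

*Then $\mu(G_\eta^c)\le e^{-c_\eta K}$.*

The potential need not be convex near these points. For FIRM, its Hessian at a typical point has at least $p-n-k$ negative eigenvalues. All the useful curvature of the penalty sits at the kinks, and the next lemma redistributes it. Let

$$g_j(\theta)=\Big\langle X_j,\ y-\sum_{i\ne j}\theta_iX_i\Big\rangle,\qquad D_j(\theta)=\frac{1-4\eta}{\beta+|\theta_j|}\,I(|g_j(\theta)|\le3\eta),$$

and $M(\theta)=X^\top X+\mathrm{diag}(D_j(\theta))-\kappa_\gamma\mathbf I$.

**Lemma 2** *Assume (W.1)–(W.3), $\eta\le1/10$, $\gamma\le\eta\beta/4$, $\gamma\kappa<1$ and $\min_j\|X_j\|^2\ge\kappa_\gamma$. For every $f$ in the domain of $\mathcal L$,*

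$$\int(\mathcal Lf)^2d\mu_\gamma\ge\beta\int\langle M\nabla f,\nabla f\rangle\,d\mu_\gamma.$$

Below $\beta_c$, the matrix $M$ is uniformly positive on $G_\eta$. This leads to mixing.

**Proposition 1** *Fix $\kappa$ and $\vartheta<1$. There is $c'>0$ such that the following holds for all small enough $c$. Assume (W.1)–(W.3), (H.1)–(H.4), $\beta\le\vartheta\beta_c$ and $\gamma\le\beta/p$. Then some ball $\mathcal B$ centered at $l_0$, of radius at most $\sqrt k/2$, satisfies*

$$\mu(\mathcal B^c)\le e^{-c'K}\qquad\text{and}\qquad\mathrm{TV}(P_t(\theta,\cdot),\mu_\gamma)\le e^{-c'K}\quad\text{for all }\theta\in\mathcal B,\ t\ge2K.$$

**Theorem 1** *Fix $\kappa,\vartheta\in\,]0,1[$. There is $c>0$ such that the following holds under (W.1)–(W.3) and (H.1)–(H.4), for every $\beta\le\vartheta\beta_c$. Let $\varepsilon\in\,]0,1]$ and $Q=p\lambda^2/(\beta\varepsilon)$. Run (2) with $\gamma=Q^{-1}$ and $\delta=Q^{-6}$ for $N=\lceil2Q^7\rceil$ iterations.*

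*(i) We have $\mathrm{TV}(\mathrm{Law}(L_N),\mu)\le\varepsilon+e^{-cK}$.*

*(ii) Project $\lceil\varepsilon^{-2}\rceil$ independent copies of $L_N$ on the ball of center $l_0$ and radius $\lambda\sqrt k$, and let $\bar\theta$ be their average. Then*

$$\big(\mathbb E\|\bar\theta-\widehat\theta^{\rm EWA}\|^2\big)^{1/2}\le3\lambda\sqrt k\,(\varepsilon+e^{-cK}).$$

By (H.3), $K$ is at least a constant times $kp/n\ge\sqrt p$. The term $e^{-cK}$ therefore decays faster than any power of $p$.

## 4 Above the critical temperature

The first obstruction holds for each individual design and uses no complexity assumption.

**Theorem 2** *Let $w$ be FIRM or SCAD with fixed $a$, and fix $\vartheta>1$. There is $c>0$ such that the following holds. Assume (H.1)–(H.3), $k\ge1/c$, $XX^\top\succeq(1-c)(p/n)\mathbf I$ and $\beta=\vartheta\beta_c$. Put $\bar t=(a+a_0)\lambda/2$ and $\ell=(a-a_0)\lambda/4$. Then there is $t^\star\in[0,\lambda(a+\sqrt k)]$ such that, for $y=t^\star X_1$,*

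$$\mu(\theta_1<\bar t)=\tfrac12\qquad\text{and}\qquad\mu(|\theta_1-\bar t|\le\ell)\le e^{-cp/n}.$$

**Remark 1** Take $\lambda=1$ and $\gamma\le\beta/p$. Let $f$ increase linearly from $0$ to $1$ across the slab $|\theta_1-\bar t|\le\ell$, and be constant on either side. The stationary diffusion satisfies $\mathbb E(f(L(t))-f(L(0)))^2\le2t\beta\int\|\nabla f\|^2d\mu_\gamma$. So, when started from $\mu_\gamma$ conditioned on $\theta_1<\bar t$, it needs a time exponential in $p/n$ to mix.

The second obstruction applies to every algorithm.

**Theorem 3** *Let $w$ be FIRM or SCAD with $\lambda=1$ and fixed rational $a$ and $R$. Fix a rational $\vartheta>1$ and any $c\in\,]0,1[$. Consider rational inputs $(X,y,k)$ with $p=n^3$ that satisfy (H.1)–(H.4) for $l_0=0$, and let $\beta=\vartheta\beta_c$. There is a constant $\Delta>0$ such that, unless NP = RP, no randomized polynomial-time algorithm performs either of the following tasks on all these inputs:*

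*(i) return, with probability at least $3/4$, a vector within distance $\Delta$ of $\widehat\theta^{\rm EWA}$;*

*(ii) return a random vector whose law is within total variation $1/4$ of $\mu$.*

Theorems 1 and 3 show that, unless NP = RP, no efficient method improves on the constant in (3) over this class. Scheme (2) already reaches it.

## 5 Application to sparse regression

For FIRM, $\beta_c=(a-1)\lambda^2n/(2p)$. For SCAD, $\beta_c=(a-2)\lambda^2n/(2p)$. In the usual sparse regime, a convex program provides the starting point.

**Corollary 1** *Let $w$ be FIRM or SCAD with fixed $a$, and fix $\vartheta<1$. There is $C$ such that the following holds. Let $X$ have i.i.d. entries, either $\mathcal N(0,1/n)$ or uniform on $\{\pm n^{-1/2}\}$. Let $s\ge1$, and suppose that*

$$n\ge Cs\log(p/n),\qquad\lambda\ge C\sigma\sqrt{\log(p/n)},\qquad p\ge Cn\log(eR/\lambda).$$

*With probability at least $1-Ce^{-n/C}$, Theorem 1 applies simultaneously to all $y=X\theta_0+\zeta$ with $\theta_0$ $s$-sparse, $\|\theta_0\|_\infty\le R$ and $\|\zeta\|\le\sigma\sqrt n$. One may take any $l_0\in\mathrm{Argmin}\{\|\theta\|_1:\|y-X\theta\|\le\sigma\sqrt n\}$.*

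## 6 Proofs

The letter $C$ denotes constants that depend only on the parameters fixed in the statement, and not on $c$ or $\eta$. If $\beta\le\vartheta\beta_c$, then (H.3) and $k\le n$ give

$$\omega\ge1/c,\qquad\beta\omega\le C,\qquad\beta\le Cc,\qquad n+p\beta\le CcK,\qquad\log R\le Cc/\beta.\tag{10}$$

In particular $K\to\infty$ as $c\to0$. We write $o(K)$ for a quantity whose ratio to $K$ tends to $0$ with $c$, for fixed $\eta$. We use the unnormalized measure

$$\nu(dt)=(2\beta)^{-1}e^{-w(t)/\beta}dt.$$

Assumptions (W.1) and (W.2) imply $|t|-\kappa t^2/2\le w(t)\le|t|$ and $w(t)\ge\frac12\min(|t|,1)$.

### Proof of Lemma 1

*Scalar integrals.* Write $t^\flat=tI(|t|\le1)$. For $0\le h\le1/4$, we claim that

$$\begin{aligned}\int e^{\min(t^2,1)/(4\beta)}d\nu&\le1+C\beta,\\ \int e^{\pm ht^\flat/\beta}d\nu&\le1+C\beta+64h^2,\\ \int e^{h|t^\flat|/\beta}d\nu&\le1+C\beta+h+64h^2.\end{aligned}\tag{11}$$

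In the first integral, the region $|t|>1$ contributes at most $(R/\beta+1)e^{-1/(4\beta)}\le\beta$, by (W.3) and (10). Since $e^x\le1+xe^x$, the region $|t|\le1$ contributes at most

$$1+\frac1\beta\int_0^\infty\frac{3t^2}{4\beta}e^{-t/(4\beta)}dt=1+96\beta.$$

In particular $\nu(\mathbb R)\le1+C\beta$. The same argument gives $\int|t^\flat|d\nu\le\beta+48\beta^2$.

For the other two bounds, use $e^x\le1+x+\frac12x^2e^{|x|}$. On $[-1,1]$ the density of $\nu$ is at most $(2\beta)^{-1}e^{-|t|/(2\beta)}$, so the quadratic term contributes at most $64h^2$. In the second integral the linear term vanishes by symmetry. This proves (11).

For $|h|>1/4$ we have $|ht^\flat|\le4h^2$. Since $\beta\le1/16$, it follows that

$$\int e^{ht^\flat/\beta}d\nu\le e^{C\beta+4h^2/\beta}\quad\text{for all }h\in\mathbb R.\tag{12}$$

*Comparison with a product measure.* Let $u$ have independent coordinates with the Laplace density $(2\beta)^{-1}e^{-|t|/\beta}$. Since $w$ is $1$-Lipschitz, Jensen's inequality gives

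$$(2\beta)^{-p}\int e^{-V/\beta}d\theta=\mathbb E\,e^{-(V(l_0+u)-\|u\|_1)/\beta}\ge e^{-V(l_0)/\beta-2p\beta}.$$

With $r=X\theta-y$, (H.4) and (10) therefore yield

$$\mu(d\theta)\le e^{o(K)}\,e^{-\|r\|^2/(2\beta)}\,\nu^{\otimes p}(d\theta).\tag{13}$$

We also record a consequence of (H.1). For a unit vector $x\in\mathbb R^n$, let $z=X^\top x$ and $S_x=\{j:z_j^2>2/k\}$. Any $k$ of the numbers $z_j^2$ have sum at most $1+c$. Hence $|S_x|<k$ and $\sum_{j\in S_x}z_j^2\le2$.

*(i)* By (11), (13) and Markov's inequality applied to $\exp\big(\|r\|^2/(2\beta)+\sum_j\min(\theta_j^2,1)/(4\beta)\big)$, we have

$$\|r\|^2+\sum_j\min(\theta_j^2,1)\le\eta^2k/5\tag{14}$$

outside a set of probability $e^{-\eta^2K/20+o(K)}$. Under (14), at most $k/5$ coordinates exceed $\eta$ in modulus. If $\lceil k/2\rceil$ indices had $|\langle X_j,r\rangle|>\eta$, then (H.1) would give $\eta^2k/2\le2\|r\|^2$, contradicting (14). So (i) holds.

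*(ii)* Fix a unit vector $x$. The indices in $S_x$ contribute at most $2\eta$ to $\sum_jz_j^2|\theta_j|I(|\theta_j|\le\eta)$. For the others, apply the third bound in (11) with $h_j=\eta kz_j^2/2\le\eta$. By (H.2), (13) and Markov's inequality,

$$\mu\Big(\sum_{j\notin S_x}z_j^2|\theta_j^\flat|>(1+64\eta)(1+c)\beta\omega+\eta\Big)\le e^{-\eta^2K/2+o(K)}.$$

The unit sphere has an $\eta$-net of size $(3/\eta)^n=e^{o(K)}$. The norm of a positive semidefinite matrix is at most $(1-2\eta)^{-1}$ times the maximum of its quadratic form on this net. A union bound proves (ii).

*(iii)* Fix $x$ again, and take $h_j=h_0\sqrt k\,z_j$ with $0<h_0\le1/8$. Use (12) on $S_x$, and (11) elsewhere, where $|h_j|\le1/4$. This gives

$$\int e^{h_0\sqrt k\langle x,X\theta^\flat\rangle/\beta}d\nu^{\otimes p}\le e^{o(K)+8h_0^2K+128h_0^2k\omega}\le e^{o(K)+C_1h_0^2K}$$

for a constant $C_1\ge1$. Choose $h_0=\eta/(4C_1)$, apply Markov's inequality at level $\eta\sqrt k/2$, and take a union bound over a $\frac12$-net. We obtain $\|X\theta^\flat\|\le\eta\sqrt k$ outside a set of probability $e^{-\eta^2K/(16C_1)+o(K)}$.

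By (H.4), $\|Xl_0-y\|^2\le2ck$, the vector $l_0-l_0^\flat$ has at most $2ck$ non-zero entries, and $\|l_0^\flat\|^2\le\|l_0^\flat\|_1\le2ck$. Splitting the indices according to $S_x$ gives

$$\|Xl_0^\flat\|\le\sqrt2\,\|l_0^\flat\|+\sqrt{2/k}\,\|l_0^\flat\|_1\le C\sqrt{ck}.$$

Under (14) and the bound on $\|X\theta^\flat\|$, the vector $v=(\theta-\theta^\flat)-(l_0-l_0^\flat)$ is thus $k$-sparse and satisfies $\|Xv\|\le2\eta\sqrt k$ for small $c$. So $\|v\|\le3\eta\sqrt k$. Finally $\|\theta^\flat\|+\|l_0^\flat\|\le\eta\sqrt k$, which proves (iii). □

### Proof of Lemma 2

Since $M$ is bounded and $C_c^\infty$ is a core, we may take $f\in C_c^\infty$. Integration by parts gives Bochner's formula,

$$\frac1\beta\int(\mathcal Lf)^2d\mu_\gamma=\int\Big(\beta\sum_{i,j}(\partial_{ij}f)^2+\|X\nabla f\|^2+\sum_jw_\gamma''(\theta_j)(\partial_jf)^2\Big)d\mu_\gamma.$$

Discard the terms with $i\ne j$. Fix $j$ and all coordinates except $t=\theta_j$. Then $g_j$ is constant, and the conditional density of $t$ is proportional to $e^{-U/\beta}$, where

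$$U(t)=\tfrac12\|X_j\|^2t^2-g_jt+w_\gamma(t).$$

With $u=\partial_jf$, it suffices to prove

$$\int\big(\beta u'^2+w_\gamma''u^2\big)e^{-U/\beta}dt\ge\int(D_j-\kappa_\gamma)u^2e^{-U/\beta}dt.\tag{15}$$

If $|g_j|>3\eta$, this follows from (6). Otherwise let $\tau(t)=(1+\eta)\beta+H(t)$, where $H(t)=t^2/(2\gamma)$ for $|t|\le\gamma$ and $H(t)=|t|-\gamma/2$ elsewhere. Expand $\int(u'-u\tau'/\tau)^2e^{-U/\beta}dt\ge0$ and integrate by parts. This gives

$$\int\beta u'^2e^{-U/\beta}dt\ge\int\frac{U'\tau'-\beta\tau''}{\tau}\,u^2e^{-U/\beta}dt.$$

For $|t|>\gamma$, we have $\tau''=0$, and (6) gives

$$U'\tau'\ge\|X_j\|^2|t|-3\eta+1-\kappa_\gamma|t|\ge1-3\eta.$$

Hence $w_\gamma''+U'\tau'/\tau\ge-\kappa_\gamma+(1-4\eta)/(\beta+|t|)$.

For $|t|<\gamma$, we have $w_\gamma''=\tau''=1/\gamma$ and $U'\tau'\ge-3\eta$. Hence

$$w_\gamma''+\frac{U'\tau'-\beta\tau''}\tau\ge\frac{\eta}{(1+\eta)\gamma}-\frac1\beta\ge\frac1\beta\ge D_j.$$

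This proves (15). □

### Proof of Proposition 1

*Positivity of $M$.* Since $\vartheta<1$, the number $\rho$ defined by $2\rho=(1+\vartheta(1/\kappa-1))^{-1}-\kappa$ is positive. We choose $\eta$ small, and then $c$ small. In particular $\beta\le\eta$, and the hypotheses of Lemma 2 and of (9) hold.

Let $\theta\in G_\eta$ and $S=S(\theta)$. For $j\notin S$, we have $|\theta_j|\le\eta$ and $|g_j|=|\|X_j\|^2\theta_j-\langle X_j,r\rangle|\le3\eta$. So $D_j-1\ge(1-6\eta)/(\beta+|\theta_j|)$. By (H.2) and Lemma 1(ii),

$$\chi:=\Big\|\sum_{j\notin S}\frac{X_jX_j^\top}{D_j-1}\Big\|\le2\beta\omega+C\eta\le\vartheta(1/\kappa-1)+C\eta.$$

For any $v\in\mathbb R^p$, we have $\|Xv_S\|\le\|Xv\|+\sqrt\chi\,\big(\sum_{j\notin S}(D_j-1)v_j^2\big)^{1/2}$. The Cauchy–Schwarz inequality and (H.1) then give

$$\|Xv\|^2+\sum_jD_jv_j^2\ge\frac{1-c}{1+\chi}\|v_S\|^2+\|v_{S^c}\|^2.$$

For small $\eta$ and $c$, we conclude that $M\succeq\rho\mathbf I$ on $G_\eta$. Everywhere, $M\succeq-\mathbf I$.

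*Decay of the energy.* Let $|f|\le1$, $f_t=P_tf$ and $\mathcal E(t)=\int\|\nabla f_t\|^2d\mu_\gamma$. For $t\ge1$, (9) gives $\|\nabla f_t\|^2\le2/\beta$. By Lemma 2,

$$\mathcal E'(t)=-\frac2\beta\int(\mathcal Lf_t)^2d\mu_\gamma\le-2\rho\,\mathcal E(t)+\frac8\beta\mu_\gamma(G_\eta^c).$$

By (7), $\mu_\gamma\le2\mu$. With $c_1=\min(\rho,c_\eta)$, Lemma 1 and Grönwall's lemma give

$$\mathcal E(t-1)\le C\beta^{-1}e^{-c_1K}\quad\text{for }t\ge2K.\tag{16}$$

*From small energy to mixing.* Choose $\eta'\le1/10$ with $128\eta'^2\le c_1/2$, and let $\mathcal B$ be the ball of center $l_0$ and radius $4\eta'\sqrt k$. After decreasing $c$, Lemma 1 applied with $\eta'$ gives $\mu(\mathcal B^c)\le e^{-c_{\eta'}K}$, and so $\mu_\gamma(\mathcal B)\ge1/2$.

Fix $\theta\in\mathcal B$. Apply the second inequality of (9), then the third, and integrate over $\theta'\in\mathcal B$. By invariance of $\mu_\gamma$ and (16),

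$$\|\nabla f_t(\theta)\|^2\le e^2\big(P_1\|\nabla f_{t-1}\|(\theta)\big)^2\le2e^2e^{c_1K/2}\,\mathcal E(t-1)\le C\beta^{-1}e^{-c_1K/2}.$$

The oscillation of $f_t$ on $\mathcal B$ is therefore at most $C\sqrt Ke^{-c_1K/4}$. Since $\int f_t\,d\mu_\gamma=\int f\,d\mu_\gamma$,

$$\Big|P_tf(\theta)-\int f\,d\mu_\gamma\Big|\le C\sqrt Ke^{-c_1K/4}+4e^{-c_{\eta'}K}.$$

As $K$ is large, the claim follows. □

### Proof of Theorem 1

*(i)* Here $\gamma=\beta\varepsilon/p$, so (7) gives $\mathrm{TV}(\mu_\gamma,\mu)\le\varepsilon/2$. The time $T=N\delta$ lies in $[2Q,3Q]$, and $Q\ge K$. Proposition 1 thus applies to (8) started at $l_0$.

It remains to compare $L(T)$ with $L_N$. By Itô's formula and $|w_\gamma'|\le1$, the drift of $\frac12\|XL(t)-y\|^2$ is at most $p/4+2\beta p\le p$. For $t\le T$ this gives

$$\mathbb E\|XL(t)-y\|^2\le8Q^2,\qquad\mathbb E\|\nabla V_\gamma(L(t))\|^2\le34Q^3.$$

With $\underline t=\delta\lfloor t/\delta\rfloor$, we deduce $\mathbb E\|L(t)-L(\underline t)\|^2\le68\delta^2Q^3+4\beta p\delta\le Q\delta$. The gradient of $V_\gamma$ is $3Q$-Lipschitz. Girsanov's theorem, used as in Dalalyan (2017), yields

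$$\begin{aligned}\mathrm{KL}\big(\mathrm{Law}(L(T))\,\|\,\mathrm{Law}(L_N)\big)&\le\frac1{4\beta}\int_0^T\mathbb E\|\nabla V_\gamma(L(t))-\nabla V_\gamma(L(\underline t))\|^2dt\\&\le\frac{7Q^4\delta}\beta=\frac{7\beta\varepsilon^2}{p^2}\le\frac{\varepsilon^2}2.\end{aligned}$$

Pinsker's inequality proves (i), provided that $c\le c'$.

*(ii)* By (W.3), $\int t^2d\nu\le CR^3/\beta$ and $\|l_0\|_\infty\le R+k$. The logarithms of $p$, $R$ and $1/\beta$ are all $o(K)$. So (13) gives $\int\|\theta-l_0\|^2d\mu\le e^{o(K)}$.

By the Cauchy–Schwarz inequality and Proposition 1, the projection moves the mean of $\mu$ by at most $e^{o(K)-c'K/2}\le e^{-cK}$. Replacing $\mu$ by the law of $L_N$ moves the projected mean by at most $2\sqrt k(\varepsilon+e^{-cK})$. The root mean square Monte-Carlo error is at most $\varepsilon\sqrt k$. Adding the three terms proves (ii). □

### Proof of Theorem 2

Here $\chi=2\beta\omega=\vartheta(1/\kappa-1)$ is a fixed constant, and $\alpha=1/(1+\chi)<\kappa$. Let $B$ be $X$ without its first column, and put $z=B^\top X_1$. The frame bounds give $\|z\|^2=\omega(1+O(c))$. For $v\in\mathbb R$, define

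$$\Psi(v)=-\beta\log\int e^{-\|vX_1-B\theta\|^2/(2\beta)}\,\nu^{\otimes(p-1)}(d\theta).$$

Then $\Psi''(v)=\|X_1\|^2-\beta^{-1}\mathrm{Var}\langle z,\theta\rangle$, where $\theta$ follows the distribution (1) with design $B$ and observation $vX_1$.

*Step 1: curvature of $\Psi$.* Fix a small $\eta$. There is $c_2>0$ such that, for $v^2\le c_2k$ and small $c$, Lemma 1 applies to this reduced model with $l_0=0$. In this step $V$, $g_j$ and $G_\eta$ refer to the reduced model. We show that

$$\Psi''(v)\le\alpha+C\eta\quad\text{when }v^2\le c_2k.\tag{17}$$

Let $\tau(t)=(\beta+\min(|t|,2\eta-|t|))_+$. Define

$$u_j(\theta)=z_j\tau(\theta_j),\qquad T=B\,\mathrm{diag}(\tau(\theta_j))B^\top,\qquad Y=\langle u,\nabla V\rangle-\beta\,\mathrm{div}\,u.$$

Integration by parts gives $\mathbb EY=0$ and $\mathbb E[Y\langle z,\theta\rangle]=\beta\,\mathbb E\langle X_1,TX_1\rangle$. It also gives

$$\mathbb EY^2=\beta^2\sum_j\mathbb E(\partial_ju_j)^2+\beta\,\mathbb E\langle\nabla^2V\,u,u\rangle\le\sum_jz_j^2\big(\beta^2+2\beta^3q_j(0)\big)+\beta\,\mathbb E\|TX_1\|^2.$$

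Here $q_j$ is the density of $\theta_j$, and $w''$ is understood as a measure, which is at most twice the Dirac mass at $0$ on the support of $\tau$. The formula is justified by mollifying $w$ and $\tau$. We now estimate the three quantities involved.

Given the other coordinates, $\theta_j$ has density proportional to $e^{-U/\beta}$, with $U(t)=\frac12\|B_j\|^2t^2-g_jt+w(t)$. Symmetrization and Jensen's inequality give

$$\int e^{-U/\beta}dt\ge\int e^{-(t^2+|t|)/\beta}dt\ge2\beta e^{-2\beta}.$$

Hence $q_j(0)\le e^{2\beta}/(2\beta)$.

If $|g_j|\le3\eta$, then $U(t)\ge(1-3\eta)|t|$ everywhere, and $U(t)\le(1+4\eta)|t|$ on $[-\eta,\eta]$. For small $\beta$, the conditional mean of $\tau(\theta_j)$ is then at least $2\beta(1-C\eta)$. On $G_\eta$, at most $k$ indices have $|g_j|>3\eta$, and their weights $z_j^2$ sum to at most $4$. Therefore

$$\mathbb E\langle X_1,TX_1\rangle\ge2\beta(1-C\eta)(\|z\|^2-4)\,\mathbb P(G_\eta)\ge\chi-C\eta.$$

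On $G_\eta$, Lemma 1(i)–(ii) and the bound $\tau(t)\le\beta+\min(|t|,\eta)$ give $\|T\|\le\chi+C\eta$. Elsewhere $\|T\|\le2\omega\le CK$. Hence $\mathbb E\|TX_1\|^2\le\chi^2+C\eta$ for small $c$.

By the Cauchy–Schwarz inequality,

$$\frac1\beta\mathrm{Var}\langle z,\theta\rangle\ge\frac{(\chi-C\eta)^2}{\chi+\chi^2+C\eta}\ge1-\alpha-C\eta.$$

This proves (17). Fix $\eta$ so that the right side of (17) is at most $(\alpha+\kappa)/2$.

*Step 2: choice of the signal.* Choose $\eta'\le1/10$ with $36\eta'^2\le c_2$, and put $t_{\max}=a+5\eta'\sqrt k$. For small $c$, the integer $k$ is large, so $t_{\max}^2\le c_2k$.

For $y=0$, symmetry gives $\mu(\theta_1<\bar t)>1/2$. For $y=t_{\max}X_1$, the point $l_0=(t_{\max},0,\dots,0)$ satisfies $V(l_0)\le a+\sqrt k$. This is negligible compared with $k$, so Lemma 1(iii) applies with $\eta'$ and gives $\mu(\theta_1<\bar t)<1/2$. By continuity, some $t^\star\in[0,t_{\max}]$ gives equality.

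*Step 3: the bottleneck.* For $y=t^\star X_1$, the density $q$ of $\theta_1$ is proportional to $\exp(-(\Psi(t^\star-t)+w(t))/\beta)$. On $]a_0,a[$ we have $w''=-\kappa$, so (17) gives $(\log q)''\ge(\kappa-\alpha)/(2\beta)$ there. For $|t-\bar t|\le\ell$, it follows that

$$q(t)\le e^{-(\kappa-\alpha)\ell^2/(4\beta)}\sqrt{q(t-\ell)\,q(t+\ell)}.$$

The square root has integral at most $1$. Since $1/\beta$ is a constant multiple of $p/n$, the theorem follows. □

### Proof of Theorem 3

Again $\alpha<\kappa$ is a fixed rational number. We reduce from INDEPENDENT SET.

*Step 1: a Boolean problem.* Given a graph on $\{2,\dots,m\}$ with edge set $E$, and an integer $1\le s\le m$, define on $\{0,1\}^m$

$$\Phi(x)=-(2s-1)x_1-2\sum_{i\ge2}x_i+4\sum_{\{i,j\}\in E}x_ix_j+4x_1\sum_{i\ge2}x_i.$$

On $x_1=0$, the minimum is $-2$ times the independence number. On $x_1=1$, it is $-(2s-1)$. So all minimizers have $x_1=0$ if the graph has an independent set of size $s$, and all have $x_1=1$ otherwise. We may assume that $m$ is large.

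*Step 2: a double well.* For $b\ge0$, consider $t\mapsto\alpha t^2/2-\alpha bt+w(t)$. Its global minimizers are non-negative, and they avoid $]a_0,a[$, where the function is strictly concave.

The values of $b$ with a minimizer in $[0,a_0]$ form a closed set containing $0$. Those with a minimizer in $[a,+\infty[$ form a closed set containing all large $b$. These two sets cover $[0,+\infty[$, so they intersect. Fix $b$ in the intersection. By strict convexity on each of the two intervals, there are exactly two minimizers $t_0<t_1$. These conditions are semialgebraic over $\mathbb Q$, so $b$, $t_0$ and $t_1$ can be taken algebraic, hence computable to any precision.

Let $\varphi$ be this function minus its minimum. It has finitely many quadratic pieces, two zeros, and quadratic growth at infinity. Thus $\varphi(t)\ge c_0\,\mathrm{dist}(t,\{t_0,t_1\})^2$ for some $c_0>0$.

*Step 3: the active columns.* Substitute $x_i=(u_i-t_0)/(t_1-t_0)$, and write $\Phi=\frac12\langle Ju,u\rangle-\langle l,u\rangle+\text{const}$ with $J$ symmetric. Let $\epsilon_0=m^{-q}$ for a large fixed integer $q$. Below, $P$ denotes polynomials in $m$ that do not depend on $q$. Put

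$$A=\mathbf I+\frac{\epsilon_0}{2\alpha}J,\qquad y=A^{-1}\Big(b\mathbf 1+\frac{\epsilon_0}\alpha l\Big),$$

and round their entries to rationals within $\epsilon_0^2$. The function $F(u)=\frac\alpha2\|y-Au\|^2+\sum_iw(u_i)$ then satisfies

$$F(u)=F_0+\sum_i\varphi(u_i)+\epsilon_0\Phi(u)+O\big(\epsilon_0^2P(1+\|u\|^2)\big)$$

for a constant $F_0$.

Let $\bar u$ be a point of $\{t_0,t_1\}^m$ nearest to $u$, and $d=\|u-\bar u\|$. Since $|\Phi(u)-\Phi(\bar u)|\le P(d+d^2)$, Young's inequality gives, for large $q$,

$$F(u)\ge F_0+\tfrac{c_0}2d^2+\epsilon_0\Phi(\bar u)-\epsilon_0/10.$$

If $u^\star$ minimizes $\Phi$ on $\{t_0,t_1\}^m$, then $F(u^\star)\le F_0+\epsilon_0\Phi(u^\star)+\epsilon_0/10$. Recall that $\Phi$ is integer-valued at the vertices. So on the set

$$\mathcal U=\{u:F(u)\le F(u^\star)+\epsilon_0/2\},$$

the vertex $\bar u$ minimizes $\Phi$, and $d^2\le2\epsilon_0/c_0$.

*Step 4: the design.* Set $n=m^{2q+20}$, $p=n^3$ and $k=\lfloor n^{1/4}\rfloor$. Pad $A$ and $y$ with zero rows up to $n$ rows. Draw $B$ uniformly from $\{\pm n^{-1/2}\}^{n\times(p-m)}$, and let $X=[A,B]$. This matrix is rational because $n$ is a square.

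With probability $1-o(1)$ as $m\to\infty$, distinct columns of $B$ have inner products at most $n^{-1/3}$ in modulus, by Hoeffding's inequality, and

$$\|BB^\top-\omega\mathbf I\|\le C\omega/n\tag{18}$$

by Vershynin (2018, Theorem 4.6.1). We work on this event. Inner products between columns of $A$ and of $B$ are $O(n^{-1/2})$, and $\|A^\top A-\mathbf I\|=o(1)$. Gershgorin's theorem gives (H.1), and (18) gives (H.2). Assumption (H.3) is clear, and (H.4) follows from $V(0)=O(m)$. Note that $\beta$ is a constant multiple of $n^{-2}$.

*Step 5: integrating out $B$.* For $v\in\mathbb R^m\times\{0\}$, put

$$\Psi(v)=-\beta\log\int e^{-\|v-B\theta\|^2/(2\beta)}\,\nu^{\otimes(p-m)}(d\theta).$$

We claim that

$$\begin{aligned}\Psi(v)&=\tfrac\alpha2\|v\|^2+O(m^5/n)&&\text{if }\|v\|\le m,\\ \Psi(v)&\ge\tfrac\alpha2m\|v\|-O(m^5/n)&&\text{if }\|v\|>m.\end{aligned}\tag{19}$$

Let $\xi\in\mathbb R^m\times\{0\}$ with $\|\xi\|\le m$, and put $h=B^\top\xi$. Then $\|h\|_\infty^2\le m^3/n$ and $\|h\|^2=\omega\|\xi\|^2(1+O(1/n))$.

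On $[-1,1]$, compare $\nu$ with the Laplace density as in the proof of (11). Outside $[-1,1]$, use $w(t)\ge|t|/(2R+1)$. This gives $\int e^{h_jt/\beta}d\nu\le(1-h_j^2)^{-1}+C\beta$. Together with $\frac12\|v-B\theta\|^2\ge\langle\xi,v-B\theta\rangle-\frac12\|\xi\|^2$, it yields

$$\Psi(v)\ge\langle\xi,v\rangle-\tfrac12\|\xi\|^2-\beta\sum_j(h_j^2+Ch_j^4+C\beta)\ge\langle\xi,v\rangle-\frac{\|\xi\|^2}{2\alpha}-O(m^5/n).$$

Taking $\xi=\alpha v$, or $\xi=\alpha mv/\|v\|$, proves both lower bounds in (19).

For the upper bound, take $\|v\|\le m$ and $\xi=\alpha v$. The measure $\nu$ dominates the Laplace law. Let the $\theta_j$ be independent, each with the Laplace law tilted by $e^{h_jt/\beta}$. Then $\theta_j$ has mean $2\beta h_j/(1-h_j^2)$ and variance $O(\beta^2)$. Its relative entropy with respect to the Laplace law is $h_j^2+O(h_j^4)$. By (18),

$$v-B\,\mathbb E\theta=v-2\beta\omega\xi+O(m^4/n)=\xi+O(m^4/n).$$

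The Gibbs variational inequality gives

$$\Psi(v)\le\tfrac12\mathbb E\|v-B\theta\|^2+\beta\sum_j(h_j^2+Ch_j^4)=\big(\tfrac12+\beta\omega\big)\|\xi\|^2+O(m^5/n).$$

The main term equals $\frac\alpha2\|v\|^2$, which proves (19).

*Step 6: conclusion.* Under $\mu$, the first $m$ coordinates $u$ have density proportional to $e^{-\widetilde F/\beta}$, where

$$\widetilde F(u)=\Psi(y-Au)+\sum_iw(u_i)-F(u^\star).$$

Since $m^5/n=o(\epsilon_0)$ and $F(u^\star)=O(m)$, (19) gives three bounds for large $m$.

- On the ball of center $u^\star$ and radius $\epsilon_0^2$, we have $\widetilde F\le\epsilon_0/5$.
- If $u\notin\mathcal U$ and $\|y-Au\|\le m$, then $\widetilde F(u)\ge2\epsilon_0/5$.
- If $\|y-Au\|>m$, then $\widetilde F(u)\ge\|y-Au\|$.

Comparing volumes in $\mathbb R^m$, we obtain

$$\int_{u\notin\mathcal U}(1+\|u\|)\,d\mu\le\exp\Big(-\frac{\epsilon_0}{5\beta}+O(m\log m)\Big)=o(1).$$

By Steps 1 and 3, $\theta_1$ is within $o(1)$ of $t_0$ if the independent set exists, and within $o(1)$ of $t_1$ otherwise. This holds both in $\mu$-probability and in mean.

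Take $\Delta=(t_1-t_0)/3$. Given an algorithm for (i) or (ii), compare the first coordinate of its output with $(t_0+t_1)/2$. This decides INDEPENDENT SET with probability at least $3/4-o(1)$. Hence NP $\subset$ BPP, which is equivalent to NP = RP. □

### Proof of Corollary 1

Let $c\le1/4$ be as in Theorem 1, and take $k=\lfloor c_1n/\log(p/n)\rfloor$ with $c_1$ small. For large $C$, (H.1) and (H.2) hold with the stated probability (Baraniuk et al, 2008; Vershynin, 2018, Theorem 4.6.1). Moreover (H.3) holds, and $2s\le k$.

When the isometry constant of order $2s$ is below $\sqrt2-1$, Candès (2008) gives $\|l_0-\theta_0\|\le C'\sigma\sqrt n$. The inequality $\|l_0\|_1\le\|\theta_0\|_1$ implies $\|l_0-\theta_0\|_1\le2\sqrt s\,\|l_0-\theta_0\|$. Since $w$ is $1$-Lipschitz and at most $a$ on $[-R,R]$,

$$V(l_0)\le\tfrac12n\sigma^2+as+2C'\sigma\sqrt{sn}.$$

This is at most $ck$ when $C$ is large, so (H.4) holds. □
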